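\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\sloppy
\title{Sharp Finite-Memory Bounds for Stochastic Control with Infinite-Order Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost by a controller that remembers only the last $N$ steps when the driving noise is a chain of infinite order. Leon and Kara obtained a bound that is exponentially small in $\sqrt N$, for noise whose dependence on its past is weak and decays exponentially. We prove a bound that is exponentially small in $N$, replace weak dependence by a one-step overlap condition, and allow polynomial decay. If the variations of the noise kernel are $O(k^{-\alpha})$ in total variation ($p=1$) or in Hellinger distance ($p=2$), with $\alpha>1/p$, then the worst-case loss at discount factor $\beta\geq 1/2$ is of exact order $(1-\beta)^{-1}\min\{1,N^{-\alpha}(1-\beta)^{-1/p}\}$. The upper bound holds for the standard finite-window model with any prior, and hence for the limit of finite-memory Q-learning. The lower bound holds for every window policy. The loss need not vanish if $\alpha=1/p$ or if the overlap condition is removed.
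\end{abstract}

\section{Introduction}
When the disturbances acting on a system are correlated in time, old states carry information about future disturbances, and an optimal controller may need its whole history. In practice one keeps a window of recent states and actions. This paper shows how long the window has to be, in terms of the memory of the noise and the planning horizon.

The setting is that of Leon and Kara \cite{LK}. States, actions and noise values lie in standard Borel spaces $\mathbb X$, $\mathbb U$ and $\mathbb W$, and
\[
x_{n+1}=f(x_n,u_n,w_n),\qquad n\geq0,
\]
for a Borel map $f$. The noise $(w_n)_{n\in\mathbb Z}$ is stationary and independent of $x_0$. Given its \emph{past} $\bar w_n=(w_n,w_{n-1},\dots)$, the next value has law $\K(\cdot\mid\bar w_n)$. A policy chooses $u_n$, possibly at random, on the basis of $I_n=(x_{[0:n]},u_{[0:n-1]})$. The stage cost $c(x,u)$ is bounded and Borel, $\osc(c)=\sup c-\inf c$, and costs are discounted by $\beta\in(0,1)$. For $n\geq N\geq1$, the window at time $n$ is
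\[
h_n=(x_{[n-N:n]},u_{[n-N:n-1]}).
\]
A \emph{window policy} draws $u_n$ from a kernel $\gamma_n(\cdot\mid h_n)$ for each $n\geq N$.

We work with two distances in parallel. For probability measures $P,Q$, set
\begin{align*}
D_1(P,Q)&=1-\textstyle\int dP\wedge dQ,\\
D_2(P,Q)&=1-\textstyle\int\sqrt{dP\,dQ},
\end{align*}
and $d_p=D_p^{1/p}$. Then $d_1$ is the total variation metric and $d_2$ is the Hellinger metric, both normalized to be at most $1$. The norm $\|\cdot\|_{TV}$ of \cite{LK} is $2d_1$. With $S=1-(1-D_2)^2$, one has
\begin{equation}\label{compare}
D_2\leq D_1\leq\sqrt S,\qquad D_2\leq S\leq 2D_2 .
\end{equation}
Each $D_p$ is jointly convex and does not increase under a Markov kernel. For joint laws built from kernels $G,G'$,
\begin{equation}\label{fibre}
\begin{aligned}
D_p(P\otimes G,Q\otimes G)&=D_p(P,Q),\\
D_p(P\otimes G,P\otimes G')&=\textstyle\int D_p(G_y,G'_y)P(dy).
\end{aligned}
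\end{equation}

\subsection{Literature Review}
The closest work is \cite{LK}. It assumes that changing the $j$-th most recent noise value, $j\geq1$, moves $\K$ by at most $C\rho^j$ in $\|\cdot\|_{TV}$, that $\K$ is continuous under truncation of the remote past, and that
\begin{equation}\label{small}
\Delta:=\frac{2C\rho}{(1-\rho)^2}<1 .
\end{equation}
Its main theorem bounds the loss of a finite-window design by a constant times $(1-\beta)^{-2}(\Delta^{\sqrt N}+\sqrt N\rho^{\sqrt N})$. The approximate model and the learning scheme used below are taken from that paper, which builds on the finite-window theory of Kara and Y\"uksel \cite{KY22,KY23}.

For hidden Markov chains, exponential filter stability is known under, for example, a one-row mixing condition \cite{CL} or a joint condition on the Dobrushin coefficients of the chain and the channel \cite{MY}. The latter is applied to chains of finite order in \cite{AFSY}. These results do not address infinite order.

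For chains of infinite order with no observations, rates of loss of memory were obtained by coupling in \cite{BFG}, and for non-summable variations in \cite{GT}. Square summability of the variations, and its Hellinger form, were introduced as uniqueness criteria in \cite{JO,JOP07}. Partial observations of such chains are studied as factors of Gibbs measures and $g$-measures \cite{CU,Pir,JOP}. There the alphabet is finite, the observation map is fixed, and the estimates are uniform over observation paths. Such uniform estimates can fail already for positive kernels with variations $O(1/k)$ \cite[Theorem 4]{JOP}. Our estimates hold in mean, which is what control requires. They cover that case and allow observations chosen by feedback.

\subsection{Contributions}
Section \ref{sec:filter} proves filter stability uniformly over priors, policies and dynamics. The hypothesis is that the variations of $\K$ in $d_p$ are bounded by a nonincreasing sequence $(a_k)\in\ell^p$ with $a_0<1$. For regular sequences, including $a_k\asymp k^{-\alpha}$ with $\alpha>1/p$, the filter error is $O(a_N)$. Exponential variations give an exponential error without \eqref{small}. We do not truncate the noise kernel, which is the step that produces $\sqrt N$ in \cite{LK}. Instead we take the worst case over all observation schemes. This class is closed under revealing the noise, so the worst-case error satisfies a closed recursion.

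Section \ref{sec:control} contains the main results, Theorems \ref{thm:upper} and \ref{thm:lower}. For regular sequences, they identify the worst-case loss of window policies, up to factors independent of $N$ and of $\beta\geq1/2$, as
\begin{equation}\label{minimax}
\frac1{1-\beta}\min\Big\{1,\frac{a_N}{(1-\beta)^{1/p}}\Big\}.
\end{equation}
In particular, the horizon factor $(1-\beta)^{-2}$ of \cite{LK} drops to $(1-\beta)^{-3/2}$ in the Hellinger case. Under the hypotheses of \cite{LK} themselves we get the explicit rate $((1+\rho)/2)^N$. Two examples show that neither $a_0<1$ nor summability can be omitted. Section \ref{sec:learning} transfers the upper bound to Q-learning.

\section{The Noise Belief Process}\label{sec:filter}
Let $\pi_n=P(\bar w_n\in\cdot\mid I_n)$. Choose a Borel map $F$ such that, for all $\pi,x,u$, the kernel $x'\mapsto F(\pi,x',x,u)$ is a conditional law of $\bar w_n\sim\pi$ given $f(x,u,w_n)=x'$. Such jointly measurable versions exist \cite[Ch.~7]{BS}. Let $F^+$ apply $F$ and then append one symbol drawn from $\K$. As in \cite{LK},
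\[
\pi_{n+1}=F^+(\pi_n,x_{n+1},x_n,u_n).
\]

Fix a Borel family $\varrho=(\varrho_x)_{x\in\mathbb X}$ of laws on pasts. Start this recursion at time $n-N$ from $\varrho_{x_{n-N}}$, run it along $h_n$, and call the resulting law of the current noise $P^\varrho(w_n\in\cdot\mid h_n)$. The window may be impossible under the prior $\varrho_{x_{n-N}}$. Our bounds hold however $F$ is defined on such null sets, so no absolute continuity is required.

\subsection{Stability of the Noise Belief}
We begin with two lemmas on divergences. Part (a) of the first is \cite[Lemma 1]{LK} when $p=1$ (see also \cite{MY}), and its statement about $S$ is the classical case of Rouchon's fidelity inequality \cite{Rou}. Part (b) for $p=2$ goes back, with another constant, to Jayram \cite{Jay}. We include proofs because we need arbitrary versions of the conditional laws.

\begin{lemma}\label{lem:cond}
Let $p\in\{1,2\}$.

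(a) Let $P,Q$ be laws of $(Y,Z)$, and let $P_y,Q_y$ be any versions of the conditional laws of $Z$ given $Y=y$. Let $P',Q'$ be the laws of $Y$. Then
\begin{align*}
\textstyle\int D_p(P_y,Q_y)P'(dy)&\leq2D_p(P,Q),\\
\textstyle\int S(P_y,Q_y)P'(dy)&\leq S(P,Q).
\end{align*}

(b) Let $P,Q$ be laws of $(Z_1,\dots,Z_m)$, and let $P_i,Q_i$ be any versions of the conditional laws of $Z_i$ given $Z_{[1:i-1]}$. Then
\[
D_p(P,Q)\leq p^3\sum_{i=1}^m\E^P D_p(P_i,Q_i).
\]
\end{lemma}
\begin{proof}
(a) For $p=1$, by \eqref{fibre} the integral equals $D_1(P,P'\otimes Q_\cdot)$. This is at most $D_1(P,Q)+D_1(Q',P')\leq2D_1(P,Q)$. Next, by Cauchy--Schwarz,
\begin{align*}
1-D_2(P,Q)&=\textstyle\int(1-D_2(P_y,Q_y))\sqrt{dP'dQ'}\\
&\leq\big(\textstyle\int(1-S(P_y,Q_y))\,dP'\big)^{1/2}.
\end{align*}
Squaring gives the claim for $S$, and \eqref{compare} then gives the case $p=2$.

(b) For $p=1$, consider the laws that use $P_1,\dots,P_i$ followed by $Q_{i+1},\dots,Q_m$. By \eqref{fibre}, consecutive ones are at distance $\E^PD_1(P_i,Q_i)$, and we sum over $i$.

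For $p=2$, let $\delta_i=D_2(P_i,Q_i)$. Let $R_i$ be the square root of the density, with respect to $P_i$, of the absolutely continuous part of $Q_i$, evaluated at $Z_i$. Under $P$ and given $Z_{[1:i-1]}$, the mean of $R_i$ is $1-\delta_i$, and the mean of $(R_i-1)^2$ is at most $2\delta_i$. Put $M_i=R_1\cdots R_i$, so that $M_0=1$ and $\E^PM_m=1-D_2(P,Q)$. For $M,r\geq0$,
\[
\frac1{1+Mr}\leq\frac1{1+M}+\frac{M(1-r)+M^2(1-r)^2}{(1+M)^2}.
\]
Hence $\E^P(1+M_i)^{-1}$ increases by at most $2\E^P\delta_i$ at step $i$. By Jensen's inequality,
\[
\frac12+\frac{D_2(P,Q)}4\leq\E^P\frac1{1+M_m}\leq\frac12+2\sum_i\E^P\delta_i.\qedhere
\]
\end{proof}

In the next lemma, (a) is a form of the known comparison between a contraction coefficient and the Hellinger diameter of a channel \cite{PW,OP}, and (c) is a case of Dobrushin contraction for $f$-divergences \cite{DLM}. Part (b) is analogous to the bound on $\rho$-mixing by $\phi$-mixing \cite{Bra}. It will turn uniform forgetting into a linear contraction.

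\begin{lemma}\label{lem:contract}
Let $A,B$ be Markov kernels, let $\lambda,\nu$ be laws on their input space, and let $p\in\{1,2\}$.

(a) If $d_p(A_\theta,A_{\theta'})\leq\ep$ for all $\theta,\theta'$, then
$d_p(\lambda A,\nu A)\leq4\ep\,d_p(\lambda,\nu)$.

(b) If $\nu A=\nu B$ and $d_p(A_\theta,B_\theta)\leq\ep\leq1$ for all $\theta$, then
$d_p(\lambda A,\lambda B)\leq6\sqrt\ep\,d_p(\lambda,\nu)$.

(c) If $d_1(A_\theta,A_{\theta'})\leq\eta\leq1$ for all $\theta,\theta'$, then
$D_2(\lambda A,\nu A)\leq\eta D_2(\lambda,\nu)$.
\end{lemma}
\begin{proof}
Let $p=1$. Then (a) holds with constant $\ep$ by Dobrushin's inequality, and (b) holds with constant $2\ep$ because $\lambda A-\lambda B=(\lambda-\nu)(A-B)$.

Let $p=2$. The quantity $T(P,Q)=\int(dP-dQ)^2/(dP+dQ)$ satisfies $2D_2\leq T\leq4D_2$ and, by Cauchy--Schwarz,
\[
(Pg-Qg)^2\leq T(P,Q)\,(P+Q)(g^2).
\]
Call $g=(dP-dQ)/(dP+dQ)$ the witness of $(P,Q)$. It satisfies $|g|\leq1$ and $Pg-Qg=(P+Q)(g^2)=T(P,Q)$. Write $D=D_2(\lambda,\nu)$. Suppose that $d_2(A_\theta,B_\theta)\leq\ep$ for all $\theta$ and that $|g|\leq1$. Applying the last display twice, with $\psi=A(g^2)+B(g^2)\in[0,2]$, gives
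\begin{equation}\label{twice}
\big[(\lambda-\nu)(Ag-Bg)\big]^2\leq16\ep^2D\,(\lambda+\nu)\psi .
\end{equation}

For (a), take $B_\theta\equiv(\lambda A+\nu A)/2$, which is within $\ep$ of every $A_\theta$ by convexity. Let $g$ be the witness of $(\lambda A,\nu A)$ and $T=T(\lambda A,\nu A)$. Then \eqref{twice} reads $T^2\leq32\ep^2DT$, so $D_2(\lambda A,\nu A)\leq16\ep^2D$.

For (b), let $g$ be the witness of $(\lambda A,\lambda B)$ and $T=T(\lambda A,\lambda B)$. The left side of \eqref{twice} is $T^2$, and $\lambda\psi=T$. The triangle inequality in $L^2$ gives $\sqrt{\nu\psi}\leq\sqrt T+2\sqrt D$, so $\nu\psi\leq2T+8D$. Thus $T^2\leq16\ep^2D(3T+8D)$, which implies
\[
T\leq(48\ep^2+\sqrt{128}\,\ep)D\leq60\ep D.
\]
Therefore $D_2(\lambda A,\lambda B)\leq30\ep D$.

For (c), let $\ell_t(\lambda,\nu)$ be $1\wedge t$ minus the mass of $\lambda\wedge t\nu$. The identity $\sqrt{xy}=\frac14\int_0^\infty(x\wedge ty)t^{-3/2}dt$ gives $D_2=\frac14\int_0^\infty\ell_t\,t^{-3/2}dt$. Subtracting $\lambda\wedge t\nu$ from $\lambda$ and from $t\nu$ leaves two measures of mass at least $\ell_t(\lambda,\nu)$. Their images under $A$ have a common part of mass at least $(1-\eta)\ell_t(\lambda,\nu)$. Hence $\ell_t(\lambda A,\nu A)\leq\eta\ell_t(\lambda,\nu)$, and we integrate over $t$.
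\end{proof}

\begin{definition}[Variations of the noise kernel]
For $k\geq0$, let $v_k^{(p)}$ be the supremum of $d_p(\K(\cdot\mid\theta),\K(\cdot\mid\theta'))$ over pasts $\theta,\theta'$ that share their $k$ most recent symbols.
\end{definition}

\begin{assumption}\label{ass:main}
For some $p\in\{1,2\}$ and some nonincreasing sequence $(a_k)_{k\geq0}$,
\[
v_k^{(p)}\leq a_k\ \text{ for all }k,\qquad a_0<1,\qquad\sum_ka_k^p<\infty .
\]
\end{assumption}

The condition $a_0<1$ only asks that any two one-step laws overlap by some fixed positive amount.

\begin{remark}
The case $p=2$ covers two common models. If $\mathbb W$ is finite and all transition probabilities are at least $\kappa_0>0$, then $v_0^{(2)}<1$ and $v_k^{(2)}\leq v_k^{(1)}/\sqrt{2\kappa_0}$. If $w_{n+1}$ is a bounded function $\phi(\bar w_n)$ plus independent standard Gaussian noise, then $v_0^{(2)}<1$ and $v_k^{(2)}$ is at most $8^{-1/2}$ times the $k$-th variation of $\phi$.
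\end{remark}

Assumption \ref{ass:main} is in force for the rest of this section. Let $\K^m_\theta$ be the joint law of the next $m$ symbols after the past $\theta$. For a law $\mu$ on pasts, let $\mu\K^m=\int\K^m_\theta\,\mu(d\theta)$, and let $\mu|_k$ be the marginal of the $k$ most recent symbols. If $\theta,\theta'$ share $k$ recent symbols, then
\begin{equation}\label{block}
D_p(\K^m_\theta,\K^m_{\theta'})\leq1-\prod_{j=k}^{k+m-1}(1-a_j^p)\leq\sum_{j=k}^{k+m-1}a_j^p .
\end{equation}
Indeed, after $i$ common new symbols the pasts share $k+i$ symbols. Integrating the product of the one-step minima ($p=1$) or geometric means ($p=2$), last symbol first, gives \eqref{block}.

An \emph{observation scheme} is a sequence of kernels $G_n(dy_n\mid w_n,y_{[0:n-1]})$, $n\geq0$, into standard Borel spaces. Given a prior for $\bar w_{-1}$, one draws $w_0,y_0,w_1,y_1,\dots$ in turn from $\K$ and the $G_n$. A \emph{filter} is a sequence $(\nu_n)$ of laws for $\bar w_{n-1}$, with $\nu_n$ a Borel function of $y_{[0:n-1]}$, that has the following property. For every $y_{[0:n-1]}$, the map $y_n\mapsto\nu_{n+1}$ is a version of the conditional law of $\bar w_n$ given $y_n$ when $\bar w_{n-1}\sim\nu_n$.

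We will repeatedly \emph{restart} a scheme by fixing $y_{[0:n-1]}$. Then $(\nu_{n+k})_{k\geq0}$ is a filter for the remaining scheme, with prior $\nu_n$. By induction on $k$, each $\nu_{n+k}$ is a version of the posterior for that prior. Define
\[
e_n(m)=\sup\big\|d_p(\mu_n\K^m,\nu_n\K^m)\big\|_p .
\]
The supremum is over all schemes and all pairs of filters $(\mu_n),(\nu_n)$. Here and below, expectations and $L^p$ norms are taken under the prior $\mu_0$. The number $e_n(m)$ is nondecreasing in $m$, and restarting at time $1$ shows that it is nonincreasing in $n$.

\begin{lemma}\label{lem:qual}
There are numbers $\ep_n\leq1$, depending only on $p$ and $(a_k)$, such that $\sup_me_n(m)\leq\ep_n$ and $\ep_n\to0$.
\end{lemma}
\begin{proof}
Put $\omega=\prod_{j\geq0}(1-a_j^p)>0$, $\eta=\sqrt{1-\omega^2}$, $\kappa=\eta(2-\eta)<1$ and $r_k=\sum_{j\geq k}a_j^p$. For either value of $p$, \eqref{compare} and \eqref{block} give $d_1(\K^m_\theta,\K^m_{\theta'})\leq\eta$ for all pasts. They also give $D_2(\K^m_\theta,\K^m_{\theta'})\leq r_k$ for pasts sharing $k$ recent symbols.

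Replace the part of $\theta$ older than $k$ steps by a fixed sequence. By convexity this moves $\mu\K^m$ by at most $\sqrt{r_k}$ in $d_2$. The resulting kernel depends only on $k$ symbols, so Lemma \ref{lem:contract}(c) yields
\[
d_2(\mu\K^m,\nu\K^m)\leq\sqrt\eta\,d_2(\mu|_k,\nu|_k)+2\sqrt{r_k}.
\]
Now $S=s(d_2)$, where $s(x)=x^2(2-x^2)$ is increasing and $2$-Lipschitz on $[0,1]$, and $s(\sqrt\eta x)\leq\kappa s(x)$ there. Therefore
\[
S(\mu_n\K^m,\nu_n\K^m)\leq\kappa S(\mu_n|_k,\nu_n|_k)+4\sqrt{r_k}.
\]
For $n\geq k$, restart at $n-k$ and take $Z=w_{[n-k:n-1]}$ and $Y=y_{[n-k:n-1]}$. The kernel from $Z$ to $Y$ does not depend on the prior. By Lemma \ref{lem:cond}(a) and \eqref{fibre},
\begin{equation}\label{uncond}
\E S(\mu_n|_k,\nu_n|_k)\leq\E S(\mu_{n-k}\K^k,\nu_{n-k}\K^k).
\end{equation}
Iterating the last two displays gives, for every $k\geq1$,
\[
\E S(\mu_n\K^m,\nu_n\K^m)\leq\kappa^{\lfloor n/k\rfloor}+\frac{4\sqrt{r_k}}{1-\kappa}.
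\]
By \eqref{compare}, $e_n(m)^2$ obeys the same bound. Its infimum over $k$ tends to zero as $n\to\infty$.
\end{proof}

The next lemma is the reason for taking a supremum over all schemes.

\begin{lemma}\label{lem:reveal}
For every scheme and pair of filters, every $L\geq1$ and $1\leq j\leq t$,
\[
\big\|d_p(\mu_{tL}|_{jL},\nu_{tL}|_{jL})\big\|_p\leq2p\Big(\sum_{s=t-j}^{t-1}e_{sL}(L)^p\Big)^{1/p}.
\]
\end{lemma}
\begin{proof}
Let $n=(t-j)L$. As for \eqref{uncond}, Lemma \ref{lem:cond}(a) bounds the $p$-th power of the left side by $2\E D_p(\mu_n\K^{jL},\nu_n\K^{jL})$. This expectation involves the scheme only before time $n$. We may thus change the scheme so that $y_i=w_i$ for $i\geq n$, and continue both filters accordingly.

For the new filters, $\mu_{sL}\K^L$ and $\nu_{sL}\K^L$, $t-j\leq s<t$, are versions of the successive conditional laws of the blocks of length $L$ under $\mu_n\K^{jL}$ and $\nu_n\K^{jL}$. Lemma \ref{lem:cond}(b) bounds the expectation by $p^3\sum_se_{sL}(L)^p$. Finally, $(2p^3)^{1/p}=2p$ for $p=1,2$.
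\end{proof}

\begin{lemma}\label{lem:rec}
Fix $L\geq1$. Write $E_t=e_{tL}(L)$, $\tilde a_t=L^{1/p}a_{tL}$ and $\mathcal D=\{1,2,4,8,\dots\}$. For $t\geq1$,
\begin{align}\label{rec}
E_{t+1}\leq{}&24\sqrt{\ep_L}\,E_{t-1}+16\tilde a_t\nonumber\\
&+128\sum_{j\in\mathcal D,\,j<t}\tilde a_j\Big(\sum_{s=(t-2j)_+}^{t-1}E_s^p\Big)^{1/p}.
\end{align}
\end{lemma}
\begin{proof}
Take a scheme and two filters, restart at $tL$, and write $\mu=\mu_{tL}$ and $\nu=\nu_{tL}$. Let
\[
Y=y_{[tL:(t+1)L-1]},\qquad Z=w_{[(t+1)L:(t+2)L-1]}.
\]
Let $A_\theta$ be the law of $(Y,Z)$ when $\bar w_{tL-1}=\theta$. Let $B_\theta$ draw $Y$ in the same way and then draw $Z$ from $\nu_{(t+1)L}\K^L$, which is a function of $Y$. Since $\nu_{(t+1)L}$ is a posterior for the prior $\nu$, we have $\nu A=\nu B$. By \eqref{fibre},
\begin{align}\label{target}
&D_p(\mu A,\mu B)\nonumber\\
&\ =\E\big[D_p(\mu_{(t+1)L}\K^L,\nu_{(t+1)L}\K^L)\mid y_{[0:tL-1]}\big].
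\end{align}
The same identity for a filter started from the point mass at $\theta$ gives $d_p(A_\theta,B_\theta)\leq e_L(L)\leq\ep_L$ for every $\theta$. Moreover, each of $A$ and $B$ is $\K^{2L}$ followed by a kernel that does not depend on $\theta$. For any law $\lambda$ on pasts, the triangle inequality and Lemma \ref{lem:contract}(b) therefore give
\begin{equation}\label{split}
d_p(\mu A,\mu B)\leq6\sqrt{\ep_L}\,d_p(\lambda,\nu)+2d_p(\mu\K^{2L},\lambda\K^{2L}).
\end{equation}

We now pass from $\nu$ to $\mu$ one scale at a time. Let $\lambda^j$ draw the $jL$ most recent symbols from $\mu|_{jL}$, and the older symbols from a version of their conditional law under $\nu$. By \eqref{fibre},
\[
d_p(\lambda^j,\nu)=d_p(\mu|_{jL},\nu|_{jL})=:b_j,
\]
and $b_j$ is nondecreasing in $j$.

If two laws $\lambda,\lambda'$ satisfy $\lambda|_{jL}=\lambda'|_{jL}$, then
\begin{equation}\label{scale}
d_p(\lambda\K^{2L},\lambda'\K^{2L})\leq8\tilde a_j\,d_p(\lambda,\lambda').
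\end{equation}
To see this, condition on the $jL$ most recent symbols. On the pasts with those symbols, $\K^{2L}$ has $d_p$-diameter at most $2\tilde a_j$ by \eqref{block}. Apply Lemma \ref{lem:contract}(a), raise to the power $p$, and integrate using convexity and \eqref{fibre}.

For $j\in\mathcal D$ with $j<t$, apply \eqref{scale} to $\lambda^j$ and $\lambda^{2j\wedge t}$, whose distance is at most $2b_{2j\wedge t}$. Apply it also, with $j=t$, to $\lambda^t$ and $\mu$, whose distance is at most $1$. Summing gives
\[
d_p(\mu\K^{2L},\lambda^1\K^{2L})\leq8\tilde a_t+16\sum_{j\in\mathcal D,\,j<t}\tilde a_jb_{2j\wedge t}.
\]
Insert this in \eqref{split} with $\lambda=\lambda^1$ and take $L^p$ norms over $y_{[0:tL-1]}$. Then \eqref{target} and Lemma \ref{lem:reveal}, with $2p\leq4$, give \eqref{rec}.
\end{proof}

The loss constant for a window of length $N\geq1$ is
\[
\mathcal E_N:=e_{N-1}(1).
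\]

\begin{prop}\label{prop:rate}
Under Assumption \ref{ass:main}, $\mathcal E_N\to0$. The following rates hold, with constants $C_1,b'>0$ that depend only on $p$ and $(a_k)$.

(i) Suppose that $(a_k)$ is \emph{regular}, meaning that for some $R$,
\[
0<a_k\leq Ra_{2k}\ \ (k\geq1),\qquad\sum_{k\geq1}k^{1/p-1}a_k<\infty .
\]
Then $\mathcal E_N\leq C_1a_N$.

(ii) If $a_k\leq C_0e^{-bk^\tau}$ with $b>0$ and $0<\tau\leq1$, then $\mathcal E_N\leq C_1e^{-b'N^\tau}$.

(iii) If $p=1$ and $a_k=a\rho^k$, then $\mathcal E_N\leq a(\rho+2a)^{N-1}$.
\end{prop}

Part (i) applies whenever $v_0^{(p)}<1$ and $v_k^{(p)}\leq C_0k^{-\alpha}$ with $\alpha>1/p$: take $a_0\in(v_0^{(p)},1)$ and $a_k=\min\{a_0,C_0k^{-\alpha}\}$.

\begin{proof}
Convergence follows from Lemma \ref{lem:qual}.

(i) Put $\sigma_L=\sum_{j\in\mathcal D}j^{1/p}\tilde a_j$. By monotonicity,
\[
(jL)^{1/p}a_{jL}\leq2\sum_{jL/2<k\leq jL}k^{1/p-1}a_k,
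\]
so $\sigma_L\to0$ as $L\to\infty$. Grouping indices into dyadic intervals shows that $(\sum_{s\geq1}\tilde a_s^p)^{1/p}\leq\sigma_L$. Fix $L$ and then $M$ so that
\begin{gather*}
R^3(24\sqrt{\ep_L}+512\sigma_L)\leq\tfrac12,\\
M=\max\{1/\tilde a_2,\,544R^3\}.
\end{gather*}
We show that $E_s\leq M\tilde a_s$ for all $s\geq1$. This holds for $s=1,2$ because $E_s\leq1$. Assume it up to some $t\geq2$. For every integer $s\geq t/4$ we have
\[
\tilde a_s\leq R^3\tilde a_{8s}\leq z:=R^3\tilde a_{t+1}.
\]
The first two terms of \eqref{rec} are thus at most $(24\sqrt{\ep_L}M+16)z$. In the sum over $j$, the terms with $j\leq t/4$ involve only $s\geq t/2$, and they total at most $2\sigma_LMz$. There are at most two other terms, and each is at most $z(1+M\sigma_L)$ because $E_0\leq1$. Hence
\[
E_{t+1}\leq\big[(24\sqrt{\ep_L}+512\sigma_L)M+272\big]z\leq M\tilde a_{t+1}.
\]
For $N>L$, take $t=\lfloor(N-1)/L\rfloor$. Then $2tL\geq N$, so $\mathcal E_N\leq E_t\leq ML^{1/p}Ra_N$. For $N\leq L$, use $\mathcal E_N\leq1\leq a_N/a_L$.

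(ii) We show that $E_s\leq e^{1-s^\tau}$ for all $s\geq0$ if $L$ is large. This holds for $s=0,1$. Assume it up to $t\geq1$. Since $(t+1)^\tau-s^\tau\leq(t+1-s)^\tau$, \eqref{rec} gives
\[
\frac{E_{t+1}}{e^{1-(t+1)^\tau}}\leq24e^2\sqrt{\ep_L}+272\sum_{j\geq1}j\,\tilde a_j\,e^{3j^\tau}.
\]
The right side does not depend on $t$. It tends to zero as $L\to\infty$, because $\tilde a_j\leq C_0Le^{-bL^\tau j^\tau}$. Fix $L$ for which it is at most $1$, and use $\mathcal E_N\leq E_{\lfloor(N-1)/L\rfloor}$.

(iii) Fix a Borel set $\Gamma\subset\mathbb W$ and let $\phi(\theta)=\K(\Gamma\mid\theta)$. Let $\phi_k(\theta)$ be the infimum of $\phi$ over pasts sharing $k$ recent symbols with $\theta$. This function is universally measurable. Put
\[
l_0=\phi_0,\qquad l_k=\min\{\phi_k,\ l_{k-1}+a_{k-1}-a_k\}.
\]
By induction, $l_k$ depends only on the $k$ most recent symbols, $0\leq\phi-l_k\leq a_k$, and $0\leq l_k-l_{k-1}\leq a_{k-1}-a_k$. Write $\phi=l_0+\sum_{k=1}^n(l_k-l_{k-1})+(\phi-l_n)$, integrate against $\mu-\nu$, and take the supremum over $\Gamma$:
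\[
d_1(\mu\K^1,\nu\K^1)\leq a_n+\sum_{k=1}^n(a_{k-1}-a_k)\,d_1(\mu|_k,\nu|_k).
\]
Lemma \ref{lem:reveal} with $L=1$ and an exchange of sums give
\[
e_n(1)\leq a_n+2\sum_{j=1}^na_{j-1}e_{n-j}(1),\qquad n\geq0 .
\]
When $a_k=a\rho^k$, the sequence $a(\rho+2a)^n$ satisfies this recursion with equality. It therefore dominates $e_n(1)$.
\end{proof}

\begin{corollary}\label{cor:filter}
For every policy, every $\varrho$ and all $n\geq N\geq1$,
\[
\E D_p\big(P(w_n\in\cdot\mid I_n),P^\varrho(w_n\in\cdot\mid h_n)\big)\leq\mathcal E_N^p .
\]
\end{corollary}
\begin{proof}
Condition on $I_m$, where $m=n-N+1$. The pairs $y_j=(u_{m+j},x_{m+j+1})$ form an observation scheme for $(w_{m+j})_{j\geq0}$, with kernels determined by the policy and by $f$. Under any prior, an action is conditionally independent of the noise given the earlier observations. Thus $F$ is a valid Bayes update for this scheme. The successive outputs of $F$ in the true recursion and in the recursion started from $\varrho_{x_{n-N}}$ are then two filters $(\mu_j)$ and $(\nu_j)$, whose priors on $\bar w_{m-1}$ are determined by $I_m$. The two laws in the statement are $\mu_{N-1}\K^1$ and $\nu_{N-1}\K^1$.
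\end{proof}

\section{Near Optimality of Finite Window Models}\label{sec:control}
We measure performance as in \cite{LK}. An arbitrary initial policy acts at times $0,\dots,N-1$ and produces $h_N=I_N$. For a policy $\gamma$ used from time $N$ on, let
\[
J_\beta(h_N,\gamma)=\E^\gamma\Big[\sum_{k\geq0}\beta^kc(x_{N+k},u_{N+k})\,\Big|\,h_N\Big].
\]
Let $J^*_\beta(h_N)$ be its infimum over all policies with full memory. The \emph{loss} of $\gamma$ is $\E[J_\beta(h_N,\gamma)-J^*_\beta(h_N)]$.

\subsection{The Approximate Model and Its Loss}
The approximate model of \cite{LK} is the Markov decision process with state $h_n$ and cost $c$ in which $x_{n+1}$ has law
\begin{equation}\label{model}
\hat P(\cdot\mid h_n,u_n)=\int\mathbf 1_{\{f(x_n,u_n,w_n)\in\cdot\}}P^\varrho(dw_n\mid h_n).
\end{equation}
Write $\hat J_\beta(h_N,\gamma)$ for the cost of $\gamma$ in this model, and $J^N_\beta(h_N)$ for the optimal cost.

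\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:main} hold, let $N\geq1$, and put
\[
\Lambda_N=\frac{\osc(c)}{1-\beta}\min\Big\{1,\ p^2\Big(\frac\beta{1-\beta}\Big)^{1/p}\mathcal E_N\Big\},
\]
where $\mathcal E_N$ obeys the bounds of Proposition \ref{prop:rate}. For every $f$, every $\varrho$ and every initial policy,
\[
\E\big|J^*_\beta(h_N)-J^N_\beta(h_N)\big|\leq\Lambda_N .
\]
If $\gamma^N$ is $\delta$-optimal for the approximate model, $\delta\geq0$, then
\[
\E\big[J_\beta(h_N,\gamma^N)-J^*_\beta(h_N)\big]\leq2\Lambda_N+\delta .
\]
\end{theorem}
\begin{proof}
Fix any policy $\gamma$. Let $P_k$ and $\hat P_k$ be the laws of $(u_N,x_{N+1},\dots,x_{N+k},u_{N+k})$ given $h_N$ in the true and approximate models. The action kernels agree. The state kernels are the images under $f(x_n,u_n,\cdot)$ of the two laws in Corollary \ref{cor:filter}. Lemma \ref{lem:cond}(b), in which the expectations are under the true model, gives
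\[
\E D_p(P_k,\hat P_k)\leq p^3k\,\mathcal E_N^p .
\]
Hence $\E d_1(P_k,\hat P_k)\leq\min\{1,p^2k^{1/p}\mathcal E_N\}$, where for $p=2$ we used $d_1\leq\sqrt{2D_2}$. By Jensen's inequality, $\sum_k(1-\beta)\beta^kk^{1/p}\leq(\beta/(1-\beta))^{1/p}$. It follows that
\begin{equation}\label{sim}
\E\big|J_\beta(h_N,\gamma)-\hat J_\beta(h_N,\gamma)\big|\leq\Lambda_N .
\end{equation}

With the history as state, both models are discounted Borel decision processes with bounded cost. For each $\ep>0$, each has a universally measurable policy that is $\ep$-optimal from every initial state \cite[Ch.~9]{BS}. Let $\gamma$ follow the one for the true model when $J^*_\beta(h_N)\leq J^N_\beta(h_N)$, and the one for the approximate model otherwise. In both cases, at $h_N$,
\[
|J^*_\beta-J^N_\beta|\leq|J_\beta(\cdot,\gamma)-\hat J_\beta(\cdot,\gamma)|+\ep .
\]
We may take $\gamma$ Borel after changing it on a set that is null for both path laws. Then \eqref{sim} and $\ep\to0$ prove the first claim. The second follows from \eqref{sim}, the first claim, and
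\[
J_\beta(\cdot,\gamma^N)-J^*_\beta\leq(J_\beta-\hat J_\beta)(\cdot,\gamma^N)+\delta+J^N_\beta-J^*_\beta.\qedhere
\]
\end{proof}

\begin{remark}
Under the hypotheses of \cite{LK}, changing one coordinate at a time gives
\[
v_k^{(1)}\leq\frac12\sum_{j>k}C\rho^j=a\rho^k,\qquad a=\frac{(1-\rho)\Delta}4 .
\]
By Proposition \ref{prop:rate}(iii) and \eqref{small}, $2\mathcal E_N\leq(\rho+2a)^N\leq((1+\rho)/2)^N$. The policy of \cite[Theorem 1]{LK} therefore loses at most
\[
\frac{2\|c\|_\infty\beta}{(1-\beta)^2}\Big(\frac{1+\rho}2\Big)^N .
\]
For fixed $\beta$, a window of order $\log(1/\ep)$ thus achieves loss $\ep$, in place of order $\log^2(1/\ep)$. By Proposition \ref{prop:rate}(ii), this order remains valid however large $\Delta$ is, provided $v_0^{(1)}<1$.
\end{remark}

\subsection{A Matching Lower Bound}
A window policy can pass information to its future self through its actions and through the state, so a lower bound has to make such storage useless. We use the idea of the index problem from one-way communication complexity \cite{KNR}. The useful bit is one of very many, and its index is announced only as these bits leave the window.

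\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $N\geq1$, $a\in(0,1)$ and $\beta\in[\frac12,1)$. There is a system with finite $\mathbb X,\mathbb U,\mathbb W$ and $0\leq c\leq1$, with $v_k^{(p)}\leq a$ for $k\leq N$ and $v_k^{(p)}=0$ for $k>N$, in which every window policy, after every initial policy, has loss at least
\[
\frac1{256(1-\beta)}\min\Big\{1,\frac a{(1-\beta)^{1/p}}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $H=1/(1-\beta)\geq2$, let $m$ be an odd integer in $[H,H+2]$, and put $g=\min\{1,am^{1/p}\}$. A large integer $M$ is chosen below.

\emph{The noise.} Take independent variables $\xi_n$, $q_n$, $\zeta_n$ for $n\in\mathbb Z$. Here $\xi_n$ is uniform on $\{\pm1\}^M$ and $q_n$ is uniform on $\{1,\dots,M\}$. If $p=1$, $\zeta_n$ is $1$ with probability $a$ and $0$ otherwise. If $p=2$, $\zeta_n$ is $\pm1$ with probability $(1\pm a)/2$. Set
\[
\sigma_n=\xi_{n-N-1}(q_{n-1}),\qquad w_n=(\xi_n,q_n,\sigma_n\zeta_n).
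\]
This process is stationary. Its kernel depends on the past only through $\sigma_n$, which is a function of the last $N+1$ symbols. The two possible one-step laws have $D_1=a$ when $p=1$, and $D_2=1-\sqrt{1-a^2}\leq a^2$ when $p=2$. So the variations are as claimed.

\emph{The system.} Let $\mathbb U=\{\pm1\}$. The state $x_n$ has four components:
\begin{itemize}
\item a clock $n\wedge(N+m+1)$;
\item the index $q_{n-1}$, replaced by a constant when $n=0$;
\item a vector $z_n\in\{\pm1\}^M$, with $z_0$ uniform and $z_{n+1}=z_n\xi_n$ coordinatewise;
\item an integer score in $[-m,m]$, which starts at $0$, changes by $u_n\sigma_n\zeta_n$ at the steps $n=N+1,\dots,N+m$, and is otherwise constant.
\end{itemize}
Define $f$ arbitrarily on unreachable states, and let $\Sigma$ be the final score. The cost is $0$ before time $N+m+1$ and $(1-\sgn\Sigma)/2$ from then on, where $\sgn0=0$. A policy thus has expected cost
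\begin{equation}\label{cost}
\tfrac12\beta^{m+1}H\,(1-\E\sgn\Sigma).
\end{equation}

\emph{Full memory.} For $n\geq N+1$, the history determines $\xi_{n-N-1}=z_{n-N-1}z_{n-N}$ and hence $\sigma_n$. Playing $u_n=\sigma_n$ makes $\Sigma$ a sum of $m$ independent copies of $\zeta_0$. We claim that then
\begin{equation}\label{adv}
\E\sgn\Sigma\geq g/3 .
\end{equation}
For $p=1$, the left side is $1-(1-a)^m\geq g/2$. For $p=2$ and $m=2l+1$, it vanishes at $a=0$, and its derivative in $a$ is $m\binom{2l}l4^{-l}(1-a^2)^l\geq0$. We have $\binom{2l}l4^{-l}\geq(2m)^{-1/2}$, and $(1-a^2)^l\geq\frac12$ for $a\leq m^{-1/2}$. On that range the derivative is at least $\sqrt m/3$, which proves \eqref{adv}.

\emph{Window policies.} Fix $n\in[N+1,N+m]$ and write $\xi=\xi_{n-N-1}$. Let $V=(z_{[n-N:n]},q_{[n-N-1:n-2]})$. Let $W$ list the actions and score increments of all steps before $n$, so that $W$ takes at most $6^{N+m}$ values. The window $h_n$ is a function of $(V,W,q_{n-1})$, and $q_{n-1}$ is independent of $(\xi,V,W)$. Also $\xi$ is independent of $V$, because the uniform factor $z_0$ makes $z_{n-N}$ independent of the noise.

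Put $\chi_i=\E[\xi(i)\mid V,W]$. Given $V$, the coordinates $\xi(i)$ are orthonormal. For each value $o$ of $W$, Bessel's inequality gives
\[
\sum_i\big(\E[\xi(i)\mathbf 1_{\{W=o\}}\mid V]\big)^2\leq P(W=o\mid V).
\]
Divide by the right side when it is positive, sum over $o$, and average over $V$. This gives $\sum_i\E\chi_i^2\leq6^{N+m}$. Given $(V,W,q_{n-1})$, the action $u_n$ is independent of $\sigma_n$, whose conditional mean is $\chi_{q_{n-1}}$. Consequently
\[
\E\big|\E[u_n\sigma_n\mid W]\big|\leq\E|\chi_{q_{n-1}}|\leq(6^{N+m}/M)^{1/2}=:\delta .
\]
Since $\zeta_n$ is independent of $(u_n\sigma_n,W)$, the law of the increment at step $n$, given the earlier increments, is within expected $d_1$-distance $\delta/2$ of the law of $\zeta_0$ times an independent fair sign. By Lemma \ref{lem:cond}(b), the law of $\Sigma$ is within $m\delta/2$ of a symmetric law. Hence $|\E\sgn\Sigma|\leq m\delta$. Choose $M$ so that $m\delta\leq g/12$.

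By \eqref{cost} and \eqref{adv}, the loss is at least $\beta^{m+1}Hg/8$. To finish, note that $\beta^{m+1}\geq\beta^H\beta^3\geq1/32$ and $m\geq H$.
\end{proof}

\begin{corollary}
Fix $p$ and a regular sequence $(a_k)$ as in Assumption \ref{ass:main}. Take the smallest loss achievable by window policies, and then its supremum over all initial policies and all systems with $0\leq c\leq1$ and $v_k^{(p)}\leq a_k$ for all $k$. For $N\geq1$ and $\beta\in[\frac12,1)$, this supremum lies between two positive multiples of \eqref{minimax}, with constants depending only on $p$ and $(a_k)$.
\end{corollary}
\begin{proof}
The approximate model has $\delta$-optimal window policies for every $\delta>0$. The upper bound thus follows from Theorem \ref{thm:upper} and Proposition \ref{prop:rate}(i). The lower bound is Theorem \ref{thm:lower} with $a=a_N$.
\end{proof}

\subsection*{Discussion of the assumptions}
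If either $a_0<1$ or $\sum_ka_k^p<\infty$ is omitted, the worst-case loss need not tend to zero, even for a fixed noise process. Both examples use the following finite system, built from maps $g_0,g_1:\mathbb W\to\{\pm1\}$ and $g_2:\mathbb W\to\{-1,0,1\}$.

The state holds a clock, a penalty flag and a sign $z_n$. The sign $z_0$ is fair, $z_1=z_0g_0(w_0)$, and $z_{n+1}=z_ng_1(w_n)$ for $n\geq1$. Actions are $\pm1$, and the initial policy always plays $+1$. A unit cost is charged at time $N$ if $u_N=-1$, and at time $N+2$ if $u_{N+1}g_2(w_{N+1})=-1$. There are no other costs.

Forcing $u_N=+1$ cannot hurt a window policy, since it saves $1$ and loses at most $\beta^2$ on the event where it changes anything. We may therefore assume that $u_{N+1}$ is based on $z_{[1:N+1]}$ alone. In both examples, $g_2(w_{N+1})$ has conditional mean zero given these signs. A controller with full memory can play $u_{N+1}=z_0z_{N+1}$. Every window policy therefore loses at least
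\begin{equation}\label{gap}
\tfrac12\beta^2\,\E[z_0z_{N+1}g_2(w_{N+1})].
\end{equation}

\emph{No overlap.} This is a version of Kaijser's example \cite{Kai}. Let $w_n=(\xi_{n-1},\xi_n)$, where the $\xi_n$ are independent fair signs. Then $v_0^{(p)}=1$ and $v_k^{(p)}=0$ for $k\geq1$. Take $g_0(w_n)=\xi_n$, $g_1(w_n)=\xi_{n-1}\xi_n$ and $g_2(w_n)=\xi_{n-1}$. For $n\geq1$ we get $z_n=z_0\xi_{n-1}$. So $z_{[1:N+1]}$ is independent of $z_0$, and $g_2(w_{N+1})=z_0z_{N+1}$. Thus \eqref{gap} equals $\beta^2/2$.

\emph{Critical decay.} Let $\mathbb W=\{-1,0,1\}$. If the latest nonzero symbol has been followed by exactly $k$ zeros, the kernel repeats it with probability $2/(k+3)$ and otherwise emits $0$. After the all-zero past it emits $0$. For both values of $p$,
\[
v_k^{(p)}\leq\big(2/(k+3)\big)^{1/p},\qquad k\geq0 .
\]
A gap between nonzero symbols exceeds $n$ with probability $2/((n+1)(n+2))$, so its mean is $2$. A stationary noise with this kernel is $w_n=\Theta R_n$, where $(R_n)$ is the indicator sequence of the stationary renewal process and $\Theta$ is an independent fair sign. Take $g_0(w)=1-2\cdot\mathbf 1_{\{w=-1\}}$, $g_1\equiv1$ and $g_2(w)=w$. Then $z_{[1:N+1]}$ is independent of the noise, and \eqref{gap} equals $\frac12\beta^2P(R_0=R_{N+1}=1)$. By the renewal theorem this tends to $\beta^2/8$. The range $\alpha>1/p$ therefore cannot be enlarged.

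\section{Learning}\label{sec:learning}
Let $\mathbb X$ and $\mathbb U$ be finite, and let the data be generated by a stationary randomized policy $\gamma_{\rm e}(\cdot\mid x_t)$. At time $t$, Q-learning updates only the entry $(h,u)=(h_t,u_t)$:
\begin{align*}
Q_{t+1}(h,u)={}&(1-\eta_t)Q_t(h,u)\\
&+\eta_t\big(c(x_t,u_t)+\beta\min_{u'}Q_t(h_{t+1},u')\big).
\end{align*}
Here $1/\eta_t$ is one plus the number of visits to $(h,u)$ up to time $t$. We keep the ergodicity hypothesis of \cite{LK}.

\begin{assumption}\label{ass:erg}
There is a probability measure $\pi$ such that the time averages of each bounded measurable function of $(h_{t+1},h_t,u_t,\bar w_t)$ converge almost surely to its $\pi$-integral. Moreover, $\pi(h,u)>0$ for all $(h,u)$.
\end{assumption}

The identification of the limit in the next statement is due to \cite{LK}. The new part is the performance bound.

\begin{corollary}
Under Assumptions \ref{ass:main} and \ref{ass:erg}, $Q_t$ converges almost surely to the optimal Q-function of the model \eqref{model} with $\varrho_x=\pi(\bar w_t\in\cdot\mid x_t=x)$. Any policy that is greedy for the limit has loss at most $2\Lambda_N$. For a regular sequence $(a_k)$, this is at most a constant times $\osc(c)\,a_N(1-\beta)^{-1-1/p}$.
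\end{corollary}
\begin{proof}
By \cite[Theorem 2.1]{KY24}, with these step sizes and under Assumption \ref{ass:erg}, the iterates converge almost surely to the optimal Q-function of the finite model with cost $c$ and transitions $\pi(h_{t+1}=\cdot\mid h_t,u_t)$.

To identify these transitions, fix $(h,u,x')$. Let $\ell(x,\theta)$ be the probability, under $\gamma_{\rm e}$, that $(h_N,u_N,x_{N+1})=(h,u,x')$ when $(x_0,\bar w_0)=(x,\theta)$. Along each residue class of $t$ modulo $N+1$, the variables
\[
\mathbf 1_{\{(h_t,u_t,x_{t+1})=(h,u,x')\}}-\ell(x_{t-N},\bar w_{t-N})
\]
are bounded martingale differences, so their averages tend to zero. Hence $\pi(h,u,x')=\sum_x\pi(x_t=x)\int\ell(x,\theta)\varrho_x(d\theta)$. Bayes' rule now gives $\pi(x'\mid h,u)=\hat P(x'\mid h,u)$. The bounds follow from Theorem \ref{thm:upper}, which holds for every $\varrho$, and Proposition \ref{prop:rate}(i).
\end{proof}

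\section{Conclusion}
For regular memory profiles with one-step overlap, the worst-case price of a window of length $N$ is given by \eqref{minimax}. The finite-window model attains this order with any prior, and no window policy improves on it. For exponentially decaying memory the loss is exponentially small in $N$, with no weak dependence condition. We have not determined the best base of that exponential, nor the exact rate for square-summable Hellinger variations that are not regular. The alphabets in Theorem \ref{thm:lower} grow with $N$ and with the horizon, so sharper bounds for fixed alphabets remain possible.

\begin{thebibliography}{99}
\bibitem{LK} R.~H. Leon and A.~D. Kara, ``Discrete-time stochastic control beyond i.i.d. noise,'' arXiv:2611.14088, 2026.

\bibitem{KY22} A.~D. Kara and S.~Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

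\bibitem{KY23} A.~D. Kara and S.~Y\"uksel, ``Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability,'' \emph{Math. Oper. Res.}, vol.~48, no.~4, pp. 2066--2093, 2023.

\bibitem{CL} P.~Chigansky and R.~Liptser, ``Stability of nonlinear filters in nonmixing case,'' \emph{Ann. Appl. Probab.}, vol.~14, 2004.

\bibitem{MY} C.~McDonald and S.~Y\"uksel, ``Exponential filter stability via Dobrushin's coefficient,'' \emph{Electron. Commun. Probab.}, vol.~25, 2020.

\bibitem{AFSY} K.~Akman, J.~Feldman Starosta, N.~Saldi, and S.~Y\"uksel, ``When can optimally trained transformers achieve near-lossless token prediction for non-Markovian data?'' arXiv:2610.41038, 2026.

\bibitem{BFG} X.~Bressaud, R.~Fern\'andez, and A.~Galves, ``Decay of correlations for non H\"olderian dynamics. A coupling approach,'' \emph{Electron. J. Probab.}, vol.~4, 1999.

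\bibitem{GT} C.~Gallesco and D.~Y. Takahashi, ``Mixing rates for potentials of non-summable variations,'' arXiv:2006.06824, 2020.

\bibitem{JO} A.~Johansson and A.~\"Oberg, ``Square summability of variations of $g$-functions and uniqueness of $g$-measures,'' \emph{Math. Res. Lett.}, vol.~10, pp. 587--601, 2003.

\bibitem{JOP07} A.~Johansson, A.~\"Oberg, and M.~Pollicott, ``Countable state shifts and uniqueness of $g$-measures,'' \emph{Amer. J. Math.}, vol.~129, 2007.

\bibitem{CU} J.-R. Chazottes and E.~Ugalde, ``On the preservation of Gibbsianness under symbol amalgamation,'' arXiv:0907.0528, 2009.

\bibitem{Pir} M.~Piraino, ``Single site factors of Gibbs measures,'' arXiv:1905.03803, 2019.

\bibitem{JOP} A.~Johansson, A.~\"Oberg, and M.~Pollicott, ``Phase transitions in long-range Ising models and an optimal condition for factors of $g$-measures,'' arXiv:1611.04547, 2016.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

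\bibitem{Rou} P.~Rouchon, ``Fidelity is a sub-martingale for discrete-time quantum filters,'' arXiv:1005.3119, 2010.

\bibitem{Jay} T.~S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{Proc. APPROX-RANDOM}, 2009.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' arXiv:1508.06025, 2015.

\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{DLM} P.~Del Moral, M.~Ledoux, and L.~Miclo, ``On contraction properties of Markov kernels,'' \emph{Probab. Theory Related Fields}, vol.~126, 2003.

\bibitem{Bra} R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surv.}, vol.~2, 2005.

\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol.~8, 1999.

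\bibitem{Kai} T.~Kaijser, ``A limit theorem for partially observed Markov chains,'' \emph{Ann. Probab.}, vol.~3, 1975.

\bibitem{KY24} A.~D. Kara and S.~Y\"uksel, ``Q-learning for stochastic control under general information structures and non-Markovian environments,'' \emph{Trans. Mach. Learn. Res.}, 2024.
\end{thebibliography}
\end{document}
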